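# Lower Bounds for Learning Shared Equilibria under Extended Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadori et al. proved that gradient self-play reaches an $\epsilon$-shared equilibrium of an extended transitive game within about $\mathrm{diam}(\Phi)/\varphi(\epsilon^2)$ iterations, where $\Phi$ measures skill and the modulus $\varphi$ converts payoff gains into skill. We show how far this can be improved, using games with one state, two actions and $d$ agent types. We construct extended transitive games with $\mathrm{poly}(d)$ agents in which every algorithm needs $2^{\Omega(d)}$ noisy payoff queries to reach a small constant accuracy, even if the noise has size $2^{-d}$. For every convex modulus and small $\epsilon$, the worst-case number of noisy queries in our one-state model is $\mathrm{diam}(\Phi)/\varphi(\epsilon)$, up to constants inside and outside $\varphi$. For projected gradient ascent itself, the original bound is attained in the same sense, provided that the number of agents is unrestricted, $\mathrm{diam}(\Phi)\ge4\varphi(72\epsilon)$, and the iteration count is below $e^{d/252}$. The main tool is a smoothing argument that encodes exponentially many nested convex sets in one quasi-convex polynomial of polynomial degree.

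## 1 Introduction

**Context.** In the dealer market simulator of Vadori et al. [2022], all liquidity providers use one policy conditioned on their type. Training improves this policy for one agent while the others stay fixed, and then hands the result to everybody. A policy that cannot be improved in this way is a *shared equilibrium*. Convergence is proved under *extended transitivity*: a deviation that gains $g>0$ raises some bounded skill function $\Phi$ by at least $\varphi(g)$. The resulting iteration bound has the form $\mathrm{diam}(\Phi)/\varphi(c\epsilon^2)$. The learner knows neither $\Phi$ nor $\varphi$, so the bound does not say whether learning is efficient.

**Our goal and desiderata.** We ask whether a better analysis or a better algorithm could replace this ratio by something smaller, ideally a polynomial in the size of the game. A convincing negative answer should meet three requirements.

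- **(Desideratum 1)** The game is finite, has few agents, and is exactly extended transitive over all pairs of stochastic policies.
- **(Desideratum 2)** The target accuracy is a constant.
- **(Desideratum 3)** The bound applies to every algorithm, so no approximate equilibrium may be easy to find.

The first requirement is the main difficulty. The payoff gradient of a finite one-state game is a polynomial whose degree is below the number of agents. Extended transitivity asks this polynomial field to be normal to a nested family of convex sets. A polynomial approximation of such a field need not keep that property.

**Our contributions.** Theorem 3.1 meets all three requirements for algorithms that query payoffs with Gaussian noise, which may be exponentially small. With $d$ types and $\mathrm{poly}(d)$ agents, $2^{\Omega(d)}$ queries are necessary. The same holds for plays of the game with random binary rewards (corollary 3.2).

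For every convex modulus, corollary 3.3 shows that in our one-state model a change of algorithm can replace $\varphi(\epsilon^2)$ by $\varphi(\epsilon)$, and can go no further, up to constants. Theorem 3.4 shows that projected gradient ascent does need $\varphi(\epsilon^2)$, when there are enough types and agents and the skill range is not too small. Section 4 describes the main construction. All proofs are in the appendix.

**Related work.** Extended transitivity was introduced by Vadori et al. [2020], generalizing the transitive zero-sum games of Balduzzi et al. [2019]. The rate of Vadori et al. [2022] follows the analysis of Leonardos et al. [2021], who obtain a polynomial rate for exact Markov potential games. We know of no published lower bound for extended transitive games.

The closest lower bounds concern general games. Hirsch et al. [1989] hid a long path in a fixed point problem, and Babichenko [2016] carried this over to Nash equilibria. Rubinstein [2016] used error-correcting codes to reach constant accuracy on average over the players. We borrow the hidden path and the codes. Those constructions do not have to exclude improvement cycles.

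For exact potential games, the exponential lower bound of Babichenko and Rubinstein [2020] needs exponentially small accuracy, and those of Anagnostides et al. [2026] concern particular learning rules. Our final step, in which each query reveals at most one new codeword, is a version of the zero-chain argument of Carmon et al. [2020].

In our model, extended transitivity makes the payoff gradient cyclically quasi-monotone in the sense of Daniilidis and Hadjisavvas [1999]. De Pascale and Pegon [2025] show that locally Lipschitz, non-vanishing fields of this kind on $\mathbb R^d$ have quasi-convex potentials. We need, in addition, a field of low degree. Theorem 3.4 uses the construction of Afriat [1967], smoothed as in Chiappori and Rochet [1987], and the superimposed codes of Kautz and Singleton [1964].

## 2 One-state games with a shared policy

**Agents and rewards.** We work in a special case of the model of Vadori et al. [2022]. There is one state, the actions are $\pm1$, and there are $n+1$ agents of each of $d$ types. Thus every supertype is a point mass.

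An agent of type $j$ who plays $a$ receives $aR_j(\hat x)$, where $|R_j|\le1$ and $\hat x$ lists the average action of the *other* agents of each type. A shared policy is described by its mean actions $x\in X:=[-1,1]^d$. Let $F_j(x):=\mathbb E[R_j(\hat x)]$ when the others use $x$. A uniformly chosen agent who switches from $x$ to $y$ gains
$$\Gamma(y,x):=\widehat V(y,x)-\widehat V(x,x)=\tfrac1d\,F(x)\cdot(y-x).$$
The policy $x$ is an $\epsilon$-shared equilibrium if $\Gamma(y,x)\le\epsilon$ for all $y\in X$. We call $F$ the *field* of the game, and write $|\cdot|$ for the Euclidean norm.

**Definition 2.1.** A *modulus* is a continuous, convex, strictly increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. A game is *$(\varphi,\Delta)$-transitive* if some $\Phi:X\to\mathbb R$ with $\mathrm{diam}(\Phi):=\sup\Phi-\inf\Phi\le\Delta$ satisfies
$$\Phi(y)-\Phi(x)\ge\varphi(\Gamma(y,x))\qquad\text{whenever }\Gamma(y,x)>0 .$$

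This is the form of extended transitivity in proposition 3.8 of Vadori et al. [2022].

**The known rate.** Repeating the game with discount factor $1/2$ and halved rewards leaves $\widehat V$ unchanged. Projected gradient ascent (PGA) under direct parametrization then reads
$$x^{m+1}=\mathrm{Proj}_X\big[x^m+\tfrac{2\alpha}{d}F(x^m)\big].$$
The smoothness constant is $8$ and the mismatch coefficient is $1$. For $0<\alpha\le1/8$, theorem 3.9 of Vadori et al. [2022] therefore yields an $\epsilon$-shared equilibrium within
$$\left\lceil \Delta\big/\varphi\big(\alpha\epsilon^2/(72d)\big)\right\rceil\tag{1}$$
iterations.

**Queries.** A *query of precision $b$* assigns an arbitrary mixed action to each agent. For every agent, it returns the expected reward of action $+1$, plus independent centered Gaussian noise of standard deviation $2^{-b}$. Action $-1$ has the opposite reward. Queries thus include noisy evaluations of the policy gradient and of the rewards at any pure profile. Algorithms may be adaptive and randomized, with unlimited computation.

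Every bounded polynomial field comes from a game. The proof is the familiar Neumann series for the Bernstein operator.

**Lemma 2.2.** *Let $F$ be a polynomial map of degree at most $D$ with $\|F\|_\infty\le1/2$ on $X$, and let $n\ge dD^4$. Put $B_jf(x):=\mathbb E[f(\hat x)]$, with $\hat x$ as seen by an agent of type $j$. On polynomials of degree at most $D$, with the supremum norm on $X$, we have $\|I-B_j\|\le1/2$. Consequently $R_j:=\sum_{k\ge0}(I-B_j)^kF_j$ defines a game with field $F$.*

## 3 Lower bounds on convergence

### 3.1 Arbitrary algorithms

**Theorem 3.1.** *There are absolute constants $\epsilon_0,C>0$ with the following property. For all integers $T\ge2$ and $b\ge1$, there is a random game with $d=\Theta(\log T)$ types and at most $C(b+\log T)^C$ agents such that:*

1. *the game is always $(\varphi,CT)$-transitive with $\varphi(t)=t$;*
2. *any algorithm that makes at most $T$ queries of precision $b$ outputs an $\epsilon_0$-shared equilibrium with probability at most $1/(4T)$.*

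Taking $b=d$ gives $\mathrm{poly}(d)$ agents and $2^{\Omega(d)}$ queries. Hence extended transitivity implies no noisy-query bound that is polynomial in $1/\epsilon$ and in the numbers of states, actions, types and agents. The same is true of learning by playing.

**Corollary 3.2.** *Suppose that in each play of the game the rewards are independent signs with means $aR_j(\hat x)$. There is a random extended transitive game with $d=\Theta(\log T)$ types and $\mathrm{poly}(d)$ agents in which any learner using $T$ plays finds an $\epsilon_0$-shared equilibrium with probability at most $1/(2T)$. This holds even if the learner chooses all actions and sees all rewards.*

Theorem 3.1 is linear in $\mathrm{diam}(\Phi)$, so rescaling gives the dependence on an arbitrary modulus.

**Corollary 3.3.** *Let $\varphi$ be a modulus, $\Delta>0$ and $0<\epsilon\le\epsilon_0$.*

1. *Suppose that $T:=\lfloor\Delta/(C\varphi(\epsilon/\epsilon_0))\rfloor\ge2$. For every $b$, there is a random $(\varphi,\Delta)$-transitive game, of the size given in theorem 3.1, in which $T$ queries of precision $b$ find an $\epsilon$-shared equilibrium with probability at most $1/(4T)$.*
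2. *In every $(\varphi,\Delta)$-transitive game of section 2, best-response self-play finds an $\epsilon$-shared equilibrium within $1+\min\{\Delta/\varphi(\epsilon/2),\,2^d\}$ queries, provided that the answers it uses are accurate to within $\epsilon/8$.*

The accuracy condition holds with high probability once $b$ is large. Part 2 is the self-play argument of Vadori et al. [2020], and is included to show that part 1 is sharp.

### 3.2 Projected gradient ascent

One might hope that the square in (1) is an artifact of the proof, since many small steps in one direction add up to one large deviation. However, PGA can be forced onto a new face of $X$ at every step.

**Theorem 3.4.** *Let $\varphi$ be a modulus, $0<\epsilon\le1/72$, $0<\alpha\le1/8$ and $\Delta\ge4\varphi(72\epsilon)$. Let $d,T$ be positive integers with*
$$T\le\min\left\{\frac{\Delta}{6\,\varphi(864\,\alpha\epsilon^2/d)},\ e^{d/252}-1\right\}.$$
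*Then there are a $(\varphi,\Delta)$-transitive game with $d$ types and finitely many agents, and an initial policy $x^0$, such that none of the exact PGA iterates $x^0,\dots,x^{T-1}$ is an $\epsilon$-shared equilibrium.*

When the first term is the smaller one, this matches (1) in $\Delta$, $\alpha$, $\epsilon$ and $d$, up to absolute constants inside and outside $\varphi$. We do not bound the number of agents here. The bound (1) does not depend on it either.

**Remark 3.5.** The softmax results of Vadori et al. [2022] (theorems 3.13 and 3.14) assume extended transitivity of a payoff with a log-barrier term. With a positive barrier weight and at least two actions, this assumption never holds. Indeed, $\widehat V$ is bounded and the barrier is unbounded below. Moving away from the boundary thus gives arbitrarily long chains of deviations that each gain more than $1$, which a bounded $\Phi$ forbids. We therefore compare only with (1).

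## 4 Construction of the hard games

Throughout, $\delta>0$ is a sufficiently small absolute constant with $1/\delta$ an integer.

### 4.1 A list of half-spaces along a hidden path

Let $3$ divide $d$, and split $x$ into equal blocks $x^{(0)},x^{(1)},x^{(2)}$. A *code* is a sequence $v_0,\dots,v_{T+1}\in\{\pm1\}^{d/3}$. It is *good* if $\frac3d|v_j\cdot v_k|\le\frac1{20}$ for all $j\ne k$. Fix a good code and set
$$z_k(x):=\tfrac3d\,v_k\cdot x^{(k\bmod2)},\qquad s(x):=\tfrac12+\tfrac3{2d}\sum_jx^{(2)}_j,\qquad f_k:=z_k+z_{k+1}-\tfrac54 .$$
Define $f_u$ for real $u\in[0,T]$ by linear interpolation. On $X$ we have $s\in[0,1]$, $f_u\in[-\frac{13}4,\frac34]$ and $|f_u-f_{u'}|\le2|u-u'|$.

We list affine functions $\ell_1,\dots,\ell_N$ in five consecutive groups. All parameters run over multiples of $\delta/4$.

- **(L1)** $s-\theta$, with $\theta$ increasing in $[0,\frac12)$.
- **(L2)** $f_u-\beta s$, with $u$ decreasing in $(0,T]$ and, for each $u$, $\beta$ increasing in $[0,4)$.
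- **(L3)** $(1-\gamma)(s-\frac12)+\gamma f_0$, with $\gamma$ increasing in $[0,1)$.
- **(L4)** $f_0-\beta s$, with $\beta$ increasing in $[0,4)$.
- **(L5)** $f_u-4s$, with $u$ increasing in $[0,T]$.

Then $N=O(T/\delta^2)$ and $\|\nabla\ell_i\|_\infty\le6/d$. On $X$, we have $|\ell_i|\le8$ and $\ell_1\ge0$. By inspection,
$$\text{every }i<N\text{ has some }i'>i\text{ with }|\ell_{i'}-\ell_i|\le\delta\text{ on }X.\tag{2}$$

The policies of skill at least $j$ will be, roughly, the union of the caps $\{\ell_i\ge0\}$ over $i\ge j$. This union starts as all of $X$. It shrinks to a slab joined to a tube around the path. The tube is then detached from the slab, beginning at its far end. Finally the slab and the tube contract to the end of the path. The next lemma says that this process creates no approximate equilibrium along the way.

**Lemma 4.1.** *Let $c_0:=10^{-5}$. Suppose that $x\in X$ and $\ell_i(x)\le4\delta$ for all $i\ge j$. Then there is $y\in X$ such that $\ell_i(y)\ge c_0$ for every $i\ge j$ with $\ell_i(x)\ge-4\delta$.*

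### 4.2 A smooth skill function

Fix a smooth, convex, nondecreasing function $\chi$ that is constant on $(-\infty,-\frac1{20}]$ and equals the identity on $[-\frac1{40},\infty)$. Let $\rho(r):=\delta\log(1+e^{r/\delta})$ and $K:=\delta^{-1}\log(N/\delta)$. For $x\in\mathbb R^d$ and $t\in\mathbb R$, put
$$G(x,t):=\frac1K\log\sum_{i=1}^Ne^{K[\chi(\ell_i(x))-\rho(t-i)]}+\frac\delta d\sum_{j=1}^d\log\cosh x_j-\frac{\delta t}N .$$
This function is convex in $x$, and $\delta/N\le-\partial_tG\le2$. So the equation $G(x,H(x))=0$ defines a smooth function $H$. Evaluating derivatives of $G$ at $(x,H(x))$, we have
$$\nabla H=\omega\nu,\qquad\nu:=\nabla_xG,\qquad\omega:=1/|\partial_tG|\in[\tfrac12,N/\delta].$$

**Lemma 4.2.**

1. *On $\mathbb R^d$, $\|\nu\|_\infty\le7/d$ and $\nu$ is $O(K)$-Lipschitz. For every unit vector $\eta$,*
$$\partial_\eta(\nu\cdot\eta)(x)\ge\tfrac\delta d\min_j\operatorname{sech}^2x_j-12K\,|\nu(x)\cdot\eta| .$$
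2. *If $x,y\in\mathbb R^d$ and $\nu(x)\cdot(y-x)>0$, then $H(y)-H(x)\ge\frac12\nu(x)\cdot(y-x)$.*
3. *On $X$, $|\nu|\ge c_0/(4d)$. If $x\in X$ and $\ell_N(x)<-4\delta$, then $\nu(x)\cdot(y-x)\ge c_0/2$ for some $y\in X$.*

### 4.3 A polynomial skill function

Take $d=\Theta(\log T)$. Let $P:=\lceil C_1(b+\log T)\rceil$ and $\sigma:=P^{-A}$, where first $A$ and then $C_1$ are chosen as large absolute constants. In particular $P\ge d+\log(N/\delta)$. The symbol $\Pi$ denotes a quantity bounded by a fixed power of $P$, with exponent independent of $A$ and $C_1$.

Let $\xi\sim\mathcal N(0,\sigma^2I)$ and set
$$\bar H(x):=\mathbb E H(x+\xi),\qquad\bar\omega(x):=\mathbb E\,\omega(x+\xi).$$
Averaging does not preserve quasi-convexity in general, and our bounds allow the slope $\omega$ to vary by a factor of order $N$, which is exponential in $d$. The key step is that the regularity of the direction $\nu$ is enough. We never estimate a derivative of $\omega$.

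**Proposition 4.3.** *There are polynomials $\Phi$ and $w$, of degree at most $D=P^{O(1)}$, such that the following hold on $X$, with $\tilde\nu:=\nabla\Phi/\bar\omega$:*

1. *$\frac12\le w\bar\omega\le2$ and $|\tilde\nu-\nu|\le\Pi\sigma$;*
2. *$\Phi(y)-\Phi(x)\ge\frac18\tilde\nu(x)\cdot(y-x)$ whenever the right side is positive.*

### 4.4 The game

Define
$$F:=\tfrac d{32}\,w\nabla\Phi=\tfrac d{32}\,(w\bar\omega)\,\tilde\nu .\tag{3}$$
Since $\|\tilde\nu\|_\infty\le8/d$, we have $\|F\|_\infty\le1/2$. Lemma 2.2 with $n:=d(2D)^4$ gives the game associated with the code. We take $D\ge P^2$, with the same value for all codes.

The *center* of a query is the point of $X$ that lists, for each type, the average of the mean actions assigned to its agents. A query reveals almost nothing about codewords far from its center.

**Lemma 4.4.** *Let $1\le k\le T$, and let two good codes agree on $v_0,\dots,v_k$. Suppose that the center $x^\circ$ of a query satisfies $z_i(x^\circ)\le\frac1{10}$ for all $i\ge k$, in both codes. Then the noiseless answers in the two games differ by at most $2^{-P}$ in each entry.*

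## 5 Conclusion

Extended transitivity guarantees that self-play terminates, but with noisy payoffs it does not make equilibria efficiently learnable, even with one state and two actions. In the ranges stated above, and up to constants, the worst-case cost is $\mathrm{diam}(\Phi)/\varphi(\epsilon)$ for the best algorithm and $\mathrm{diam}(\Phi)/\varphi(\alpha\epsilon^2/d)$ for PGA. Our games are not market models, so a polynomial guarantee for dealer markets remains possible, but it must use more than transitivity. Theorem 3.1 does not cover oracles that return exact real numbers.

## A Appendix

**Proof of lemma 2.2.** The operator $B_j$ is a composition of $d$ operators, each of which resamples one coordinate. Each preserves the polynomials of degree at most $D$ and does not increase the supremum norm.

Markov's polynomial inequality gives $\|\partial_i^2f\|\le D^4\|f\|$. A resampled coordinate has mean $x_i$ and variance at most $1/n$. By Taylor's formula, each of the $d$ operators moves $f$ by at most $D^4\|f\|/(2n)$. Hence $\|I-B_j\|\le1/2$. The series converges, $B_jR_j=F_j$, and $\|R_j\|\le2\|F_j\|\le1$. ∎

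**Proof of lemma 4.1.** Let $c_1:=1/200$. For distinct $k,k'$ of equal parity, $z_k+z_{k'}\le\frac3d\|v_k+v_{k'}\|_1\le\frac{21}{20}$ on $X$. Therefore
$$f_k+f_{k'}\le-\tfrac25\quad\text{on }X,\text{ for integers with }|k-k'|\ge2.\tag{4}$$
For $0\le k<T$, let $y^k\in X$ have first two blocks $v_{k+1}$ and $(v_k+v_{k+2})/2$, placed according to parity. Then $f_u(y^k)\ge\frac15$ for $u\in[k,k+1]$.

*Claim. If $J\subset[0,T]$ is a closed interval and $f_u(x)\le c_1$ on $J$, then some $y^*\in X$ has $f_u(y^*)\ge\frac1{10}$ for all $u\in J$ with $f_u(x)\ge-c_1$.*

Assume that such $u$ exist, and let $u^-,u^+$ be the smallest and the largest. Let $k$ be an integer in $(u^-,u^+)$, so that $f_k(x)\le c_1$. By (4), we have $f_{k'}(x)\le-\frac15$ either for all integers $k'<k$ or for all integers $k'>k$. Linear interpolation gives $u^-\ge k-10c_1$ in the first case and $u^+\le k+10c_1$ in the second.

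So no integer lies in $(u^-+\frac1{20},u^+-\frac1{20})$. It follows that $[u^-,u^+]\subset[k-\frac1{20},k+1+\frac1{20}]$ for some $0\le k<T$. Since $f_u$ is $2$-Lipschitz in $u$, the point $y^*=y^k$ proves the claim.

Call $\ell_i$ *remaining* if $i\ge j$, and *active* if in addition $\ell_i(x)\ge-4\delta$. In the rest of this proof, the constants in $O(\delta)$ do not depend on $\delta$. Define $J:=[0,T]$ if $j$ is in (L1), $J:=[0,u_0]$ if $j$ is in (L2) with parameter $u_0$, and $J:=\{0\}$ otherwise.

If $j$ is in (L1)–(L3), every point of $J$ is within $\delta/4$ of some $u$ for which $f_u$ is remaining. Thus $f_u(x)\le5\delta$ on $J$. Take $y^*$ from the claim if $j$ is in (L1) or (L2), and $y^*:=y^0$ otherwise.

*Case 1: $j$ is in (L1), or $j$ is in (L2)–(L3) and $s(x)\ge\frac14$.* Let $y$ agree with $y^*$ on the first two blocks, with $s(y)=\min\{1,s(x)+\frac1{100}\}$. There are three kinds of active functions.

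- An active $f_u-\beta s$ has $u\in J$, because functions in (L5) are at most $-\frac14$ when $s\ge\frac14$. So $f_u(x)\ge-4\delta$ and $\beta s(x)\le9\delta$. Its value at $y$ is at least $\frac1{10}-\frac4{100}-9\delta$.
- An active function in (L1) forces $s(x)\le\frac12+4\delta$. Its value at $y$ is at least $\frac1{100}-4\delta$.
- Consider an active function in (L3). If $f_0(y)\ge\frac1{10}$, then $f_0$ has risen by at least $\frac1{100}$, and $s$ has either risen by $\frac1{100}$ or reached $1$. The value at $y$ is then at least $\frac1{100}-4\delta$. Otherwise $j$ is in (L1)–(L2) and $f_0(x)<-c_1$. Then $s-\frac12$ is remaining, so $s(x)\le\frac12+4\delta$ and $\gamma=O(\delta)$. The value at $y$ is at least $\frac1{100}-O(\delta)$.

*Case 2: all other situations.* No function in (L1) remains. If a function in (L3) is active, then $s(x)<\frac14$ and $f_0(x)\le4\delta$. This forces $1-\gamma=O(\delta)$, so the function is within $O(\delta)$ of $f_0$ on $X$. We assign it the parameter $u=0$.

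Let $I$ be the set of parameters $u$ of the active functions. We take $s(y)=0$, so it suffices to arrange $f_u(y)\ge2c_0$ for $u\in I$. We know that $f_u(x)\ge-O(\delta)$ on $I$. Parameters in $I\setminus J$ come from (L5), so they satisfy $f_u(x)\ge4s(x)-4\delta$.

Suppose that $4s(x)\le c_1/2$. The parameters of the remaining functions in (L5) span an interval that contains $I$, and $f_u(x)\le4s(x)+5\delta\le c_1$ on that interval. The claim supplies $y$.

Suppose instead that $4s(x)>c_1/2$. On the first two blocks, take $y=(1-\tau)x+\tau y^*$ with $\tau:=c_1/20$. For $u\in I\cap J$, we get $f_u(y)\ge\tau/10-O(\delta)\ge2c_0$. For $u\in I\setminus J$, we get $f_u(y)\ge(1-\tau)(c_1/2-4\delta)-4\tau\ge c_1/4$. ∎

**Proof of lemma 4.2.** Let $p_i$ be the summands inside the logarithm in $G$, normalized to sum to one. Write $h_i:=\nabla(\chi\circ\ell_i)$. Then
$$\nu=\sum_ip_ih_i+\tfrac\delta d\,(\tanh x_j)_j,\qquad-\partial_tG=\bar\rho+\tfrac\delta N,\qquad\bar\rho:=\sum_ip_i\rho'(t-i).$$

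*Part 1.* The bound on $\|\nu\|_\infty$ follows from $0\le\chi'\le1$. The Jacobian of $\nu$ is $\nabla_x^2G+\omega(\partial_t\nabla_xG)\nu^{\top}$. Since $\rho'\ge0$,
$$|\partial_t\nabla_xG|=K\Big|\sum_ip_i\big(\rho'(t-i)-\bar\rho\big)h_i\Big|\le12K\bar\rho\le12K/\omega .$$
Moreover, $\nabla_x^2G$ has norm $O(K)$ and dominates $\frac\delta d\operatorname{diag}(\operatorname{sech}^2x_j)$. This proves part 1.

*Part 2.* Convexity gives $G(y,H(x))\ge\nu(x)\cdot(y-x)$. The conclusion follows from $-2\le\partial_tG<0$.

*Part 3.* Let $x\in X$ and $t=H(x)$. Put $m_i:=\chi(\ell_i(x))-(t-i)_+$ and $M:=\max_im_i$. Since $r_+\le\rho(r)\le r_++\delta$, the equation $G=0$ gives
$$\delta t/N-2\delta\le M\le\delta t/N+\delta .$$
If $t\le1$, then $M\ge m_1\ge0$. So $M\ge-2\delta$ in all cases.

Let $\mathcal I:=\{i:m_i\ge M-2\delta\}$. The indices outside $\mathcal I$ have total weight at most $Ne^{-K\delta}=\delta$. For $i\in\mathcal I$ we have $\chi(\ell_i(x))\ge-4\delta$, so $\ell_i(x)\ge-4\delta$ and $h_i=\nabla\ell_i$. If $i\in\mathcal I$ and $i<N$, then $t<i+1$. Otherwise (2) would give $m_{i'}\ge m_i+1-\delta>M$.

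Suppose that $t>N$. Then $\mathcal I=\{N\}$, so $\ell_N(x)\ge-4\delta$. The third-block coordinates of $\nu(x)$ are at most $-5/d$, so $|\nu(x)|\ge5/d$.

Suppose that $t\le N$, and let $j:=\min\mathcal I$. For $i>j$, and for $i=N$, we have $(t-i)_+=0$ and hence $\ell_i(x)\le M\le2\delta$. By (2), also $\ell_j(x)\le3\delta$. Lemma 4.1 gives $y\in X$ with $\ell_i(y)\ge c_0$ for all $i\in\mathcal I$. Therefore
$$\nu(x)\cdot(y-x)\ge(1-\delta)(c_0-3\delta)-14\delta\ge c_0/2 .$$
Since $|y-x|\le2\sqrt d$, the lower bound on $|\nu(x)|$ follows too. ∎

**Proof of proposition 4.3.**

*Step 1: a tilted measure.* Fix $x\in\mathbb R^d$. Let $Q$ be the law of $\xi$ reweighted by $\omega(x+\xi)/\bar\omega(x)$. This density is at most $2e^P$, and $\mathbb E\,e^{|\xi|^2/4\sigma^2}=2^{d/2}$. So under both $Q$ and the Gaussian law,
$$\Pr(|\xi|\ge r\sigma)\le e^{2P-r^2/4}.\tag{5}$$
In particular, $\mathbb E_Q|\xi|^k\le\Pi\sigma^k$ for $k\le3$. Since $\nabla\bar H(x)=\bar\omega(x)\mathbb E_Q\nu(x+\xi)$ and $\nabla\log\bar\omega(x)=\sigma^{-2}\mathbb E_Q\xi$, we obtain
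$$|\nabla\bar H/\bar\omega-\nu|\le\Pi\sigma,\qquad|\nabla\log\bar\omega|\le\Pi/\sigma .$$
Set $w_0(x):=\mathbb E[1/\bar\omega(x+\sigma\xi)]$. Then $w_0\bar\omega$ lies between $\mathbb E\,e^{-\Pi|\xi|}$ and $\mathbb E\,e^{\Pi|\xi|}$, hence in $[\frac34,\frac32]$ for large $A$.

*Step 2: truncation.* The functions $\bar H$ and $w_0$ are Gaussian convolutions, at scales $\sigma$ and $\sigma^2$, of functions bounded by $e^{O(P)}(1+|x|)$. They therefore extend to entire functions. On the complex polydisc of radius $4$, they are bounded by $M_0:=\exp(8d\sigma^{-4}+O(P))$.

By Cauchy's estimate, their homogeneous parts of degree $k$ are bounded by $M_02^{-k}$ on the polydisc of radius $2$. Let $\Phi$ and $w$ be their Taylor polynomials of degree $D$, a large multiple of $d\sigma^{-4}+P^2$. By Cauchy's estimate again, the errors in values, gradients and Hessians are at most $e^{-P^2}$ on $X$. As $\frac12\le\bar\omega\le e^P$, part 1 follows.

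*Step 3: curvature in almost tangent directions.* We show that for $x\in X$ and every unit vector $\eta$,
$$|\tilde\nu(x)\cdot\eta|\le\sigma^{2/3}\quad\Longrightarrow\quad\partial_\eta^2\Phi(x)>0.\tag{6}$$
Let $\eta':=\nu(x)/|\nu(x)|^2$, so that $|\eta'|\le\Pi$ by lemma 4.2. Consider the functions $a:=\nu\cdot\eta$ and $a':=\nu\cdot\eta'$. At the point $x+\xi$, they satisfy
$$|a|\le2\sigma^{2/3}+\Pi|\xi|,\qquad|1-a'|\le\Pi|\xi| .\tag{7}$$
The vector field
$$W:=(\partial_{\eta'}H)\,\eta-(\partial_\eta H)\,\eta'=\omega\,(a'\eta-a\eta')$$
has zero divergence. Gaussian integration by parts gives $\mathbb E[W\cdot\nabla a]=\sigma^{-2}\mathbb E[a\,W\cdot\xi]$, with all functions evaluated at $x+\xi$. That is,
$$\mathbb E_Q[a'\partial_\eta a-a\,\partial_{\eta'}a]=\sigma^{-2}\,\mathbb E_Q[aa'\,\eta\cdot\xi-a^2\,\eta'\cdot\xi].$$
Differentiating the Gaussian kernel gives $\partial_\eta^2\bar H(x)=\bar\omega(x)\,\sigma^{-2}\mathbb E_Q[a\,\eta\cdot\xi]$. Combining the two identities,
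$$\frac{\partial_\eta^2\bar H(x)}{\bar\omega(x)}=\mathbb E_Q[a'\partial_\eta a-a\,\partial_{\eta'}a]+\sigma^{-2}\,\mathbb E_Q[a^2\,\eta'\cdot\xi+a(1-a')\,\eta\cdot\xi].$$
By (7) and the moment bounds, the last term is at most $\Pi\sigma^{1/3}$ in absolute value.

Since $\operatorname{sech}^2$ is $1$-Lipschitz and exceeds $\frac13$ on $[-1,1]$, lemma 4.2 gives $\partial_\eta a\ge\frac\delta d(\frac13-|\xi|)-\Pi|a|$. It also gives $|\nabla a|\le\Pi$. So the first term is at least $\frac\delta{3d}-\Pi\sigma^{2/3}$.

For large $A$, we conclude that $\partial_\eta^2\bar H(x)\ge\delta/(8d)$. This exceeds the truncation error, which proves (6).

*Step 4: growth.* Let $x,y\in X$, put $\eta:=(y-x)/|y-x|$, and suppose that $\theta:=\tilde\nu(x)\cdot\eta>0$.

First assume $\theta\le\sigma^{2/3}$. Let $\psi(r):=\partial_\eta\Phi(x+r\eta)$ for $0\le r\le|y-x|$. Then $\psi(0)\ge\theta/2$. Wherever $\psi=\theta/2$, we have $0<\tilde\nu\cdot\eta\le\theta$, so $\psi'>0$ by (6). Hence $\psi\ge\theta/2$ on the whole segment, and $\Phi(y)-\Phi(x)\ge\theta|y-x|/2$.

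Now assume $\theta>\sigma^{2/3}$. If $|\xi|\le\sigma^{3/4}$, then $\nu(x+\xi)\cdot\eta\ge\theta/2$, and lemma 4.2 gives $H(y+\xi)-H(x+\xi)\ge\theta|y-x|/4$. By (5), the complementary event has probability at most $e^{-P^2}$. Also, $H$ is $7e^P$-Lipschitz, and $|\nabla\Phi-\nabla\bar H|\le e^{-P^2}$ on $X$. Thus
$$\Phi(y)-\Phi(x)\ge\big(\theta/4-O(e^{P-P^2})\big)|y-x|\ge\theta|y-x|/8 .\qquad∎$$

**Proof of lemma 4.4.** Let $r:=1/240$ and $U_m:=\{x\in\mathbb R^d:\|x-x^\circ\|_\infty<mr\}$.

The two lists can differ only in functions $f_u-\beta s$ with $u>k-1$. In both lists, these are at most $1+\frac1{10}-\frac54=-\frac3{20}$ at $x^\circ$, hence at most $-\frac1{20}$ on $U_4$. Since $\chi$ is constant in that range, the two versions of $G$, $H$, $\omega$ and $\nu$ coincide over $U_4$.

By (5), the two versions of $\nabla\bar H$ and $\bar\omega$ differ by at most $e^{O(P)-P^2}$ on $U_3$. The same then holds for $w_0$ on $U_2$. Adding the truncation errors, the difference $f$ of the two versions of $F_j$ satisfies $|f|\le16^{-P}$ on $U_2\cap X$. Also $|f|\le1$ on $X$.

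The operator $B_j$ is the kernel of a Markov chain on $X$. By Hoeffding's inequality, one step exceeds $r/(2P)$ in some coordinate with probability at most $2d\,e^{-nr^2/(8P^2)}$. As $n\ge P^8$, we get $|B_j^if|\le2\cdot16^{-P}$ on $U_1\cap X$ for all $i\le2P$. Expand $(I-B_j)^i$ binomially for $i\le2P$, and use lemma 2.2 for $i>2P$. On $U_1\cap X$, the two versions of $R_j$ then differ by at most
$$\sum_{i\le2P}2^{i+1}16^{-P}+\sum_{i>2P}2^{-i}\le5\cdot4^{-P}.$$

Under the queried profile, each coordinate of $\mathbb E\hat x$ is within $2/n$ of the corresponding coordinate of $x^\circ$. By Hoeffding's inequality, $\hat x\in U_1$ except with probability at most $4^{-P}$. So the answers differ by at most $7\cdot4^{-P}\le2^{-P}$. ∎

**Proof of theorem 3.1.** Take $d:=3\lceil C_2\log T\rceil$, where the large absolute constant $C_2$ is fixed before $C_1$. The random game is the one associated with a uniformly random good code. It has $d(n+1)=P^{O(1)}$ agents.

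*Transitivity.* If $\Gamma(y,x)>0$, then (3) and proposition 4.3 give
$$\Gamma(y,x)\le\tfrac1{16}\tilde\nu(x)\cdot(y-x)\le\Phi(y)-\Phi(x).$$
Since $\|\nabla\Phi\|_\infty\le8N/(\delta d)$, we have $\mathrm{diam}(\Phi)\le16N/\delta=O(T)$.

*Location of equilibria.* Let $\epsilon_0:=c_0/256$. If $z_{T+1}(x)\le\frac1{10}$, then $\ell_N(x)\le-\frac3{20}$. Lemma 4.2 then gives $y$ with $\Gamma(y,x)\ge\frac1{64}(c_0/2-\Pi\sigma)>\epsilon_0$. So every $\epsilon_0$-shared equilibrium has $z_{T+1}>\frac1{10}$.

*Queries.* Draw the codewords independently and uniformly. By Hoeffding's inequality, the code fails to be good with probability at most $(T+2)^2e^{-d/2400}\le\frac12$.

We may assume that the algorithm makes exactly $T$ queries. Define a simulated run as follows. Let $x^q$ be the center of query $q$. Answer it with the game of the lexicographically first good code that begins with $v_0,\dots,v_q$ and has $z_i(x^q)\le\frac1{10}$ for all $i\ge q$. If there is no such code, answer zero. Let $x^{T+1}$ be the output.

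In this run, $x^q$ is independent of $v_q,\dots,v_{T+1}$. By Hoeffding's inequality, the event
$$\mathcal E:=\{z_i(x^q)\le\tfrac1{10}\text{ in the true code, for all }1\le q\le i\le T+1\}$$
fails with probability at most $(T+1)^2e^{-d/600}$.

When the code is good, couple the simulated run with the real one, query by query. Suppose that they agree so far and that the inequalities in $\mathcal E$ hold for the current $q$. By lemma 4.4, the two Gaussian answers are within total variation distance $d(n+1)2^{b-P}\le2^{-P/2}$.

If the runs agree throughout and $\mathcal E$ holds, the output is not an $\epsilon_0$-shared equilibrium. Conditionally on a good code, the success probability is therefore at most
$$2(T+1)^2e^{-d/600}+2T\,2^{-P/2}\le\frac1{4T}.\qquad∎$$

**Proof of corollary 3.2.** To simulate a play, query the chosen pure profile, clip each noisy reward to $[-1,1]$, and draw a sign with that mean. This changes the law of each reward by at most $2^{-b}$ in total variation. Taking $b$ to be a large multiple of $\log T$ makes the total error $Td(n+1)2^{-b}$ at most $1/(4T)$. Now apply theorem 3.1. ∎

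**Proof of corollary 3.3.** For part 1, multiply the rewards in theorem 3.1 by $\kappa:=\epsilon/\epsilon_0\le1$. The $\epsilon$-shared equilibria of the new game are the $\epsilon_0$-shared equilibria of the old one. Its queries can be simulated by scaling the old answers and adding noise.

A gain $g\in(0,1]$ of the old game becomes $\kappa g$, and $\varphi(\kappa g)\le\varphi(\kappa)g$ by convexity. So $\varphi(\kappa)\Phi$ is a skill function for the new game, with diameter at most $CT\varphi(\kappa)\le\Delta$.

For part 2, start at a vertex of $X$. Query the current policy and find a vertex that maximizes the estimated gain. All estimated gains are accurate to within $\epsilon/4$. If the maximum is at most $3\epsilon/4$, the current policy is an $\epsilon$-shared equilibrium. Otherwise move to that vertex, which raises $\Phi$ by more than $\varphi(\epsilon/2)$. There are at most $\Delta/\varphi(\epsilon/2)$ moves, and no vertex is visited twice. ∎

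**Proof of theorem 3.4.**

*The trajectory.* The hypothesis forces $d\ge175$, so $k:=\lfloor d/6\rfloor\ge d/7$. Form $k$ disjoint groups of six coordinates, and draw a random set by picking one coordinate from each group. Two such sets share more than $k/3$ elements with probability at most $e^{-k/18}$. By a union bound, there are $k$-element sets $S_0,\dots,S_T$ whose pairwise intersections have size at most $k/3$.

With $h:=12\alpha\epsilon/d$, put
$$x^m:=-\mathbf 1+h\mathbf 1_{S_m},\qquad g_m:=6\epsilon\big(\mathbf 1_{S_{m+1}}-\mathbf 1_{S_m}-5\cdot\mathbf 1_{(S_m\cup S_{m+1})^c}\big).$$
Suppose that $F(x^m)=g_m$ for all $m<T$. Then PGA sends $x^m$ to $x^{m+1}$. At $x^m$, raising the coordinates in $S_{m+1}\setminus S_m$ to $1$ gains at least $8\epsilon k/d>\epsilon$. It remains to construct a $(\varphi,\Delta)$-transitive game with these field values.

*A convex polynomial.* For $j<m<T$,
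$$g_m\cdot(x^j-x^m)\le6\epsilon h\,(k/3-5k/3+k)<0 .$$
Define $q_m(x):=u_m+\frac{\lambda_m}d\,g_m\cdot(x-x^m)+|x-x^m|^2$ inductively. First choose $u_m>\max_{j<m}q_j(x^m)$. Then choose $\lambda_m>0$ so large that $q_m(x^j)<u_j$ for all $j<m$.

Let $u:=\max_mu_m$ and $Z:=\{x\in X:\sum_i(x_i+1)\le hd\}$. For large $\lambda$, the function
$$q_T(x):=\lambda\Big(\sum_i(x_i+1)-hd/2\Big)+|x|^2$$
is below $u_m$ at each $x^m$ with $m<T$, and above $u+3$ on $X\setminus Z$.

The function $\max_{m\le T}q_m$ is strongly convex and equals $q_m$ near $x^m$ for each $m<T$. Convolve it with a smooth, even probability density of small support. This preserves strong convexity and the gradients at these points. Then approximate it in $C^2(X)$ by a polynomial, and restore those finitely many gradients by a small Hermite interpolation correction. We obtain a polynomial $\Psi$, convex on $X$, with
$$\nabla\Psi(x^m)=\lambda_mg_m/d,\qquad\Psi(x^m)<u+1,\qquad\Psi>u+1\ \text{ on }X\setminus Z .$$

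*The field.* Put $\Gamma_0:=864\alpha\epsilon^2/d$ and $\Gamma_1:=72\epsilon$. Let $w_1$ be the square of a polynomial, chosen so that $w_1(x^m)=1/\lambda_m$ for $m<T$. Choose open neighborhoods $U_m$ of $x^m$ in $X$ on which
$$\Psi<u+1,\qquad|\Psi-\Psi(x^m)|\le\lambda_m\Gamma_0/2,\qquad w_1\le2/\lambda_m,\qquad\|d\,w_1\nabla\Psi\|_\infty\le36\epsilon .$$
In particular $U_m\subset Z$. Set
$$w(x):=w_1(x)\Big(1-\prod_{m<T}\frac{|x-x^m|^2}{4d}\Big)^L,\qquad F:=d\,w\nabla\Psi .$$
Then $0\le w\le w_1$ on $X$ and $F(x^m)=g_m$. As the integer $L$ grows, $w\to0$ uniformly outside $\bigcup_mU_m$. Fix $L$ so that, on that set, $\|F\|_\infty\le36\epsilon$ and $w\le\Gamma_1/\mathrm{diam}(\Psi)$.

Now $\|F\|_\infty\le36\epsilon\le\frac12$ on all of $X$, so lemma 2.2 gives a finite game with field $F$. All gains are at most $\Gamma_1$. Gains between two points of $Z$ are at most $72\epsilon h=\Gamma_0$.

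*The skill function.* Let $\mathrm{clip}$ denote projection onto $[-1,2]$, and define
$$\Phi:=\varphi(\Gamma_0)\sum_{m<T}\mathrm{clip}\Big(\frac{2(\Psi-\Psi(x^m))}{\lambda_m\Gamma_0}\Big)+\varphi(\Gamma_1)\,\mathbf 1_{\{\Psi>u+1\}}+\frac{\varphi(\Gamma_1)}{\mathrm{diam}(\Psi)}\,\Psi .$$
Then $\mathrm{diam}(\Phi)\le3T\varphi(\Gamma_0)+2\varphi(\Gamma_1)\le\Delta$.

Suppose that $g:=\Gamma(y,x)>0$. Convexity of $\Psi$ gives $g\le w(x)(\Psi(y)-\Psi(x))$. So $\Psi(y)>\Psi(x)$, and no term of $\Phi$ decreases from $x$ to $y$.

- If $x\in U_m$ and $y\in Z$, then $g\le\Gamma_0$. The argument of the $m$-th clipped term starts in $[-1,1]$ and rises by at least $g/\Gamma_0$. So $\Phi$ rises by at least $\varphi(\Gamma_0)g/\Gamma_0\ge\varphi(g)$.
- If $x\in U_m$ and $y\notin Z$, the indicator term rises by $\varphi(\Gamma_1)\ge\varphi(g)$.
- If $x$ lies in no $U_m$, the last term rises by at least $\varphi(\Gamma_1)g/\Gamma_1\ge\varphi(g)$.

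The game is therefore $(\varphi,\Delta)$-transitive. ∎
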